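\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{A short convergence proof for solving a linear program\\ by unconstrained minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Otemissov and Abdikarimova. They apply the Newton method with Levenberg--Marquardt regularization to a convex merit function of a primal-dual linear program, and show that accuracy $\epsilon$ is reached in $O(\epsilon^{-3/2})$ iterations if the optimal set is nonempty and bounded. Their proof invokes the general $O(k^{-2})$ theorem for this method. We replace that theorem by two elementary inequalities. One says that a regularized Newton step lowers the merit function by a fixed multiple of the squared gradient norm. The other bounds the gradient from below, and holds because a linear program has finitely many bases. Together they give the better bound $O(\epsilon^{-1})$ for the same iterates, whether or not the optimal set is bounded. Separately, we combine the second inequality with a known potential function to obtain $O(\log(1/\epsilon))$.
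\end{abstract}

\section{Introduction}
Given $A\in\mathbb{R}^{m\times n}$, $b\in\mathbb{R}^m$ and $c\in\mathbb{R}^n$, we consider the pair of linear programs
\begin{align}
\min\ c^Tx \quad&\text{subject to}\quad Ax=b,\quad x\ge0, \tag{P}\label{P}\\
\max\ b^T\lambda \quad&\text{subject to}\quad A^T\lambda+s=c,\quad s\ge0. \tag{D}\label{D}
\end{align}
By duality, their optimal solutions $z=(x,\lambda,s)$ are the solutions of
\begin{equation}\tag{OC}\label{OC}
c^Tx-b^T\lambda=0,\qquad Ax=b,\qquad A^T\lambda+s=c,\qquad -x\le0,\qquad -s\le0.
\end{equation}
Writing $t_+=\max\{t,0\}$, Otemissov and Abdikarimova~\cite{OA} solve \eqref{OC} by minimizing
\begin{equation}\tag{MF}\label{MF}
\begin{aligned}
f(z):={}&\tfrac12(c^Tx-b^T\lambda)^2+\tfrac12\|Ax-b\|^2+\tfrac12\|A^T\lambda+s-c\|^2\\
&+\tfrac16\sum_{j=1}^n\big((-x_j)_+^3+(-s_j)_+^3\big),
\end{aligned}
\end{equation}
which they call $f_3$. From an arbitrary $z^0$, they iterate
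\begin{equation}\tag{LM}\label{LM}
z^{k+1}=z^k-\big(\nabla^2f(z^k)+\mu_kI\big)^{-1}\nabla f(z^k),\qquad \mu_k=\sqrt{\|\nabla f(z^k)\|/2}.
\end{equation}
Their main result \cite[Theorem~3.2]{OA} assumes that the optimal set is nonempty and bounded. It states that $z^k$ satisfies \eqref{OC} to within $\epsilon$ after $O(\epsilon^{-3/2})$ iterations. Here and below, $O(\cdot)$ hides constants that depend on the linear program and on $z^0$.

\paragraph{Historical overview.}
The shift $\mu_kI$ goes back to Levenberg~\cite{Lev} and Marquardt~\cite{Mar}. Mishchenko~\cite{Mis} proved that the square-root rule for $\mu_k$ gives an $O(k^{-2})$ rate on convex functions with a Lipschitz Hessian and bounded level sets. The proof in \cite{OA} checks these hypotheses for \eqref{MF} and quotes his theorem.

The difficulty in that theorem is that its one-step estimates lead to
\begin{equation}\label{lag}
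f(z^k)-f(z^{k+1})\ \ge\ \mathrm{const}\cdot\frac{\|\nabla f(z^{k+1})\|^2}{\|\nabla f(z^k)\|^{1/2}}.
\end{equation}
This involves two different gradients, and it promises little when the gradient drops sharply. Mishchenko therefore divides the iterations into two classes and counts each class. Doikov and Nesterov~\cite{DN} sum the ratios of successive gradient norms and pass to their geometric mean. The shortest treatment we know is due to Bergou, Kissami, Takeda and Richt\'arik \cite[Theorem~2.11 and Section~2.7]{BKTR}. They add a multiple of $\mu_k^3$ to $f(z^k)$ and use Young's inequality to turn \eqref{lag} into a recurrence for this potential.

\subsection{Our contributions}
We show that for linear programs this difficulty can be avoided altogether. On the initial level set, the gradient of \eqref{MF} satisfies $\|\nabla f\|\ge\mathrm{const}\cdot f^{2/3}$. This is so large that the textbook analysis of gradient descent, applied to \eqref{LM}, already beats $O(\epsilon^{-3/2})$.

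The tools are classical. Our gradient bound is a form of Hoffman's error bound~\cite{Hof}, and we prove it by the familiar argument with basic solutions (cf.~\cite{GHR,MS}). The descent estimate is a case of \cite[Lemma~2]{DN}, which we also prove. Deducing a rate from descent and an error bound is standard for first-order methods \cite{LT,BNPS}. What we add is the observation that these tools suffice here.

\paragraph{Strengths.}
\begin{enumerate}
\item The proof has no estimate of the new gradient and no inequality like \eqref{lag}. It therefore needs no classes of iterations, geometric means or potential.
\item Apart from duality, the only result it quotes is the existence of basic optimal solutions.
\item It gives $O(\epsilon^{-1})$ iterations and does not need a bounded optimal set.
\end{enumerate}

\paragraph{Weaknesses.}
\begin{enumerate}
\item The proof uses the linearity of \eqref{OC}, so it does not recover Mishchenko's theorem for general convex functions.
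\item Our constant involves a Hoffman-type condition number, where the constant in \cite{OA} involves the radius of a level set. For a fixed $\epsilon$ and a badly conditioned problem, the earlier bound may be the smaller one.
\end{enumerate}

\subsection{Outline}
Section~\ref{sec:merit} proves the gradient bound and Section~\ref{sec:LM} the descent estimate. Section~\ref{sec:rate} combines them, which completes the proof. Section~\ref{sec:linear} is a supplement on linear convergence. Sections~\ref{sec:summary} and~\ref{sec:future} contain a summary and two questions.

\subsection{Notation and definitions}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|v\|_1=\sum_i|v_i|$. Given a matrix $G$, we call a vector $v$ \emph{basic} if the rows of $G$ indexed by $\{i:v_i\ne0\}$ are linearly independent. The fundamental theorem of linear programming (see, e.g., \cite[Theorem~13.2]{NW}) says that if $\max\{r^Tv: G^Tv=g,\ v\ge0\}$ is feasible and bounded above, then it has a basic optimal solution.

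\section{The merit function}\label{sec:merit}
Write \eqref{OC} as $r_i=0$ for $i\in\mathcal E$ and $r_i\le0$ for $i\in\mathcal I$, where $r=Gz-h$. The entries $r_i$ with $i\in\mathcal I$ are the numbers $-x_j$ and $-s_j$. Then
\[
f(z)=\tfrac12\sum_{i\in\mathcal E}r_i^2+\tfrac16\sum_{i\in\mathcal I}(r_i)_+^3 .
\]
This function is convex and twice continuously differentiable, and it vanishes exactly on the solutions of \eqref{OC}. Its derivatives are
\begin{equation}\label{deriv}
\nabla f(z)=G^Ty,\qquad \nabla^2f(z)=G^T\operatorname{diag}(w)\,G,
\end{equation}
where $(y_i,w_i)=(r_i,1)$ for $i\in\mathcal E$ and $(y_i,w_i)=\big(\tfrac12(r_i)_+^2,(r_i)_+\big)$ for $i\in\mathcal I$. We measure the error of $z$ by
\[
\eta(z):=\max\Big\{\Big(\sum_{i\in\mathcal E}r_i^2\Big)^{1/2},\ \max_{i\in\mathcal I}r_i\Big\}.
\]
Depending on which term attains the maximum, $\eta(z)^3\le(2f(z))^{3/2}$ or $\eta(z)^3\le6f(z)$. Hence, with $\beta^3:=\max\{\sqrt{8f(z^0)},\,6\}$,
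\begin{equation}\label{eta}
\eta(z)\le\beta f(z)^{1/3}\qquad\text{whenever } f(z)\le f(z^0).
\end{equation}

\subsection{The gradient of the merit function}
The matrix $G$ has finitely many sets of linearly independent rows, and $v\mapsto G^Tv$ is injective on the vectors supported on any one of them. So there is a $\kappa>0$ such that
\begin{equation}\label{kappa}
\|v\|_1\le\kappa\|G^Tv\|\qquad\text{for every basic } v.
\end{equation}
The vector $y$ in \eqref{deriv} need not be basic, but we can exchange it for one that is.

\begin{lemma}\label{lem:grad}
If \eqref{OC} has a solution $z^*$, then $2f(z)\le\kappa\,\eta(z)\,\|\nabla f(z)\|$ for all $z$.
\end{lemma}
\begin{proof}
Fix $z$. Multiplying an equation of \eqref{OC} by $-1$ does not affect $f$, $\eta$ or \eqref{kappa}, so we may assume that $y\ge0$. Then $y$ is feasible for
\[
\max\{r^Tv:\ G^Tv=\nabla f(z),\ v\ge0\}.
\]
This program is bounded, since $Gz^*\le h$ gives $r^Tv\le v^TG(z-z^*)=\nabla f(z)^T(z-z^*)$. For a basic optimal solution $v$ we get
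\[
2f(z)\le\sum_{i\in\mathcal E}r_i^2+\tfrac12\sum_{i\in\mathcal I}(r_i)_+^3=r^Ty\le r^Tv\le\eta(z)\|v\|_1\le\kappa\,\eta(z)\|\nabla f(z)\|.\qedhere
\]
\end{proof}

\section{Regularized Newton method for the merit function}
We abbreviate $f_k=f(z^k)$, $g_k=\nabla f(z^k)$, $H_k=\nabla^2f(z^k)$ and $p_k=z^{k+1}-z^k$. If $g_k=0$, then $z^k$ minimizes $f$ and the method stops; we then set $z^{k+1}=z^k$. Otherwise $B_k:=H_k+\mu_kI\succeq\mu_kI$ is positive definite, and
\begin{equation}\label{step}
\|p_k\|=\|B_k^{-1}g_k\|\le\|g_k\|/\mu_k=2\mu_k .
\end{equation}

\subsection{The Levenberg--Marquardt step}\label{sec:LM}
By \eqref{step}, the shift $\mu_k$ is large enough to absorb the Taylor remainder of $f$. This yields the decrease that one expects from a gradient step.

\begin{lemma}\label{lem:descent}
There is a $\Lambda>0$ such that $f_k-f_{k+1}\ge\|g_k\|^2/(2\Lambda)$ for all $k$.
\end{lemma}
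\begin{proof}
We may assume that $g_k\ne0$. Expand each term of \eqref{MF} to second order at $z^k$. The quadratic terms leave no remainder. The second derivative of $t_+^3/6$ is $t_+$, which is $1$-Lipschitz, so the cubic terms leave at most $\frac16\sum_j|(p_k)_j|^3\le\frac16\|p_k\|^3$. By \eqref{step} this is at most $\frac12\mu_k\|p_k\|^2$. Therefore
\[
f_{k+1}-f_k\le g_k^Tp_k+\tfrac12p_k^TB_kp_k=-\tfrac12g_k^TB_k^{-1}g_k\le-\frac{\|g_k\|^2}{2\|B_k\|}.
\]
In particular $f_k\le f_0$ for all $k$. By \eqref{eta}, the vectors $y$ and $w$ in \eqref{deriv} then stay bounded along the iterates, and hence so do $g_k$, $\mu_k$ and $H_k$. Let $\Lambda$ be an upper bound on all $\|B_k\|$.
\end{proof}

\subsection{Global convergence and its rate}\label{sec:rate}
The next theorem contains \cite[Theorem~3.2]{OA}, because $\epsilon^{-1}\le\epsilon^{-3/2}$ for $\epsilon\le1$.

\begin{theorem}\label{thm:main}
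Let \eqref{P} and \eqref{D} have an optimal solution, and run \eqref{LM} from any $z^0$. Put $C=\frac32\Lambda\kappa^2\beta^3$. Then for every $\epsilon>0$ and every $k\ge C/\epsilon$,
\begin{equation}\label{goal}
\begin{gathered}
|c^Tx^k-b^T\lambda^k|\le\epsilon,\qquad \|Ax^k-b\|\le\epsilon,\qquad \|A^T\lambda^k+s^k-c\|\le\epsilon,\\
x_j^k\ge-\epsilon\quad\text{and}\quad s_j^k\ge-\epsilon\qquad\text{for } j=1,\dots,n.
\end{gathered}
\end{equation}
\end{theorem}
\begin{proof}
It suffices to show that $\eta(z^k)\le C/k$. This is clear if $f_k=0$, so let $f_0\ge\dots\ge f_k>0$. For $\ell\le k$, Lemma~\ref{lem:grad} and \eqref{eta} give
\begin{equation}\label{loj}
2f_\ell^{2/3}\le\kappa\beta\|g_\ell\| .
\end{equation}
Using in turn the convexity of $t\mapsto t^{-1/3}$, Lemma~\ref{lem:descent} and \eqref{loj}, we obtain for $\ell<k$
\[
f_{\ell+1}^{-1/3}-f_\ell^{-1/3}\ \ge\ \frac{f_\ell-f_{\ell+1}}{3f_\ell^{4/3}}\ \ge\ \frac{\|g_\ell\|^2}{6\Lambda f_\ell^{4/3}}\ \ge\ \frac{2}{3\Lambda\kappa^2\beta^2}\ =\ \frac{\beta}{C}.
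\]
Summing over $\ell$ yields $f_k^{-1/3}\ge k\beta/C$. By \eqref{eta}, $\eta(z^k)\le\beta f_k^{1/3}\le C/k$.
\end{proof}

\begin{rem}
As in \cite{OA}, the dimensions $m$ and $n$ do not appear explicitly in the bound. With $\omega=\max\{(2f_0)^{1/2},(6f_0)^{1/3}\}$, \eqref{deriv} gives $\|H_k\|\le\|G\|^2+\omega$ and $\|g_k\|\le\|G\|\omega+\omega^2/2$. So one may take $\Lambda=\|G\|^2+\|G\|+2\omega$, and $C$ depends only on $\kappa$, $\|G\|$ and $f_0$.
\end{rem}

\begin{rem}
A level set of radius $R$ gives only $f\le R\|\nabla f\|$. Together with Lemma~\ref{lem:descent}, this leads to $f_k=O(1/k)$ and to $O(\epsilon^{-3})$ iterations, which is why the earlier route needs a finer study of the step. Lemma~\ref{lem:grad} replaces $R$ by $\kappa\eta(z)/2$, which shrinks as the method proceeds.
\end{rem}

\subsection{A linear rate}\label{sec:linear}
This subsection is not needed for Theorem~\ref{thm:main}. It records what Lemma~\ref{lem:grad} gives when it is joined with the finer study of the step. Doikov and Nesterov \cite[Theorem~3]{DN} derive a linear rate from an inequality of the form \eqref{loj}, which they get from uniform convexity. The merit function need not be uniformly convex, but we have \eqref{loj} all the same. In the proof below, the squaring step is from \cite[Theorem~1]{DMN} and the potential is from \cite{BKTR}.

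\begin{theorem}\label{thm:linear}
Under the hypotheses of Theorem~\ref{thm:main}, the iterates converge to an optimal solution, and \eqref{goal} holds after $O(\log(1/\epsilon))$ iterations.
\end{theorem}
\begin{proof}
If some $g_k=0$, then $z^k$ is optimal, so assume that this never happens. Since $t_+$ is $1$-Lipschitz, the $j$th entry of $g_{k+1}-g_k-H_kp_k=g_{k+1}+\mu_kp_k$ is at most $\frac12(p_k)_j^2$ in absolute value. By \eqref{step}, $\|g_{k+1}+\mu_kp_k\|\le\frac12\|p_k\|^2\le\mu_k\|p_k\|$. Squaring and using the convexity of $f$, we get
\[
4\mu_{k+1}^4=\|g_{k+1}\|^2\le-2\mu_k\,g_{k+1}^Tp_k\le2\mu_k(f_k-f_{k+1}).
\]
The arithmetic-geometric mean inequality now gives
\[
8\mu_{k+1}^3\le6\mu_{k+1}^4/\mu_k+2\mu_k^3\le3(f_k-f_{k+1})+2\mu_k^3 .
\]
Thus $V_k:=3f_k+8\mu_k^3$ satisfies $V_{k+1}\le V_k-6\mu_k^3$. Inequality \eqref{loj} says that $f_k\le(\kappa\beta)^{3/2}\mu_k^3$, and so
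\[
V_{k+1}\le\Big(1-\frac{6}{8+3(\kappa\beta)^{3/2}}\Big)V_k .
\]
Hence $\eta(z^k)\le\beta V_k^{1/3}$ and $\|p_k\|\le2\mu_k\le V_k^{1/3}$ both decay geometrically. The first bound gives the iteration count. The second shows that $z^k$ converges, and $\eta$ vanishes at the limit.
\end{proof}

\section{Summary}\label{sec:summary}
We have derived the complexity theorem of \cite{OA} from two inequalities, $f_k-f_{k+1}\ge\mathrm{const}\cdot\|g_k\|^2$ and $\|g_k\|\ge\mathrm{const}\cdot f_k^{2/3}$. The first comes from one Taylor expansion and the second from one basic solution. The argument improves $O(\epsilon^{-3/2})$ to $O(\epsilon^{-1})$ and covers every linear program that has an optimal solution. A further known estimate shows that the convergence is in fact linear.

\section{Future work}\label{sec:future}
\begin{itemize}
\item[-] \textbf{The condition number.} The constant $\kappa$ accounts for every basis of $G$. Can it be replaced, for the late iterations, by a quantity that depends only on the optimal face?
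\item[-] \textbf{The modified merit function.} The heuristic of \cite[Section~4.2]{OA} changes the merit function at each iteration, so our lemmas do not apply to it as they stand. Does it admit a similar analysis?
\end{itemize}

\end{document}
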